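# A short analysis of gossip-based ε-greedy bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Szörényi et al. (2013) adapted the ε-greedy bandit algorithm to peer-to-peer (P2P) networks and bounded the probability that a peer plays a suboptimal arm. We give a short proof of their bound whose only external tool is Doob's maximal inequality. One random variable accounts for all the error caused by gossip, and one generating function accounts for the randomness of exploration. The published statement needs a correction. It is claimed for all rounds $t\ge t_0$, where $t_0$ is the length of the initial exploration phase, but we give counterexamples for every ratio $1<t/t_0\le 3.5$. We prove it exactly as printed, constants included, for $t\ge 4.1\,t_0$. For all $t\ge t_0$ we prove it with one logarithmic factor capped, and we show that the cap cannot be raised.

## 1. Introduction

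When many machines face the same learning problem, they should learn faster together than alone. Gossip protocols make this possible without a server, but they leave each machine with a late and unevenly weighted copy of the common data. The purpose of this paper is to show that, for ε-greedy, both defects can be handled in a few lines.

### 1.1. Multi-armed bandits

In a stochastic bandit problem, a player repeatedly pulls one of $K$ arms and receives a reward from that arm's unknown distribution. The ε-greedy policy of Auer et al. (2002) explores a uniformly random arm with probability of order $1/t$ in round $t$. Otherwise it exploits the arm with the best estimated mean. Its analysis comes down to showing that exploitation rarely picks a wrong arm.

### 1.2. P2P networks

We use the PerfectOverlay model of Szörényi et al. (2013). In each round, the $N\ge3$ peers are joined by a fresh, uniformly random graph in which every peer has exactly two distinct neighbors. A peer receives messages from these two neighbors only. We do not need $N$ to be a power of two.

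### 1.3. P2P stochastic bandits and our results

In P2P-ε-greedy, all peers play the same arms and average their statistics with their neighbors. Theorem 1 of Szörényi et al. (2013) bounds the resulting error probability. For suitable parameters the bound is $O(1/(Nt))$ after $O(\log N)$ rounds, a linear speedup in $N$.

Their proof uses four lemmas on the gossip weights. It splits the error event between two arms, and then into four events per arm. It finishes by adapting the proof of Auer et al. (2002), which combines Hoeffding's inequality, Bernstein's inequality and a sum over sample sizes.

Our proof has three steps.

1. The errors that gossip causes in the estimates are bounded, deterministically, by a single quantity $D$. This quantity is small with high probability.
2. If two arms with gap at least $\delta$ have each been sampled at least $r$ times, the probability of ranking them wrongly is $O((1-\delta^2)^r)$, however the sample sizes were chosen.
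3. Averaging $(1-\delta^2)^r$ over the number of exploration pulls is a binomial calculation.

This gives a three-term bound (Theorem 2), from which the published four-term bound follows by arithmetic (Theorem 1).

We cannot prove the published statement on its entire range, because it is false there (Section 4). Its proof sketch counts exploration pulls up to round $t$, whereas the estimates may contain only the first quarter of those rounds. Theorem 1 makes the necessary correction. The correction affects only $t<4.1\,t_0$, so the speedup is untouched.

### 1.4. Related research

The algorithm and the theorem are due to Szörényi et al. (2013). Our comparison is with their proceedings text, which leaves some details to a supplement that we have not consulted. We know of no later proof of the theorem. Martínez-Rubio et al. (2019) also use delayed gossip estimates, but for a different algorithm on a fixed graph.

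The ingredients of our proof have earlier sources. The variance contraction in Lemma 3 is the argument of Kempe et al. (2003) and Jelasity et al. (2005), also used by Szörényi et al. The quantity $D$ appears in the analysis of distributed linear bandits by Korda et al. (2016). Using exploration pulls as a lower bound on sample sizes is the idea of Auer et al. (2002). Martin & Tilak (2012) average an exponential bound through the generating function of a pull count, in a study of learning automata.

Lemma 4 combines the convexity bound of Hoeffding (1963) with a two-sample maximal inequality. That inequality is a special case of results of Christofides & Serfling (1990) and Manole & Ramdas (2023, Proposition 3); we derive the case we need directly. Our contribution is the short combination of these tools, together with the correction.

## 2. The P2P-ε-greedy algorithm

Rewards lie in $[0,1]$, and arm $a$ has mean $\mu_a$. The best arm $i^*$ is unique, $\Delta_a=\mu_{i^*}-\mu_a$, and $0<d\le\min_{a\ne i^*}\Delta_a$. Given a parameter $c>0$, put

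$$t_0=\frac{cK}{d^2N},\qquad \epsilon_s=\min\{1,t_0/s\}.$$

In round 1, peer $k$ pulls arm $k \bmod K$. In round $s\ge2$, it explores a uniformly random arm with probability $\epsilon_s$. Otherwise it exploits an arm with the largest estimate, among the arms for which it has one. Ties, and the case of no estimates, are resolved arbitrarily. We write $i_{k,s}$ for the arm pulled and $\xi_{k,s}$ for the reward.

Fix a peer $j$ and a round $t$. The algorithm passes rewards through two buffers, which are shifted whenever the round number is a power of two. As a result, the estimates in round $t$ use exactly the rounds $1,\dots,\tau$, where

$$\tau=2^{\ell-1}-1\quad\text{if } 2^\ell<t\le2^{\ell+1},\ \ell\ge1,$$

and $\tau=0$ if $t\le2$. In the notation of Szörényi et al., $\tau=\mathcal T(t/2)-1$. For $t\ge3$ we have

$$t/4\le\tau+1<t/2. \tag{1}$$

A new observation is stored with weight $N$. In each later round, every peer replaces its statistics by the average of its two neighbors' statistics. Let $W_s$ be half the adjacency matrix of the graph in round $s$. It is symmetric and its rows sum to one. The pull made by peer $k$ in round $s$ reaches peer $j$ in round $t$ with weight

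$$w_{k,s}=N\,(W_tW_{t-1}\cdots W_{s+1})_{jk}.$$

The estimate of $\mu_a$ is

$$\hat\mu_a=\frac{\sum w_{k,s}\,\xi_{k,s}}{\sum w_{k,s}}, \tag{2}$$

where both sums run over the pulls of arm $a$ in rounds $1,\dots,\tau$. It is defined when the denominator is positive.

We realize the rewards in the standard way (Lattimore & Szepesvári, 2020, Section 4.6). Each arm has an i.i.d. reward sequence drawn in advance. Its $n$th pull in the network, ordered by round and then by peer, returns the $n$th term. The reward sequences, the graphs, and the exploration choices (whether to explore, and which arm) are mutually independent.

## 3. Analysis

Fix a suboptimal arm $i$. For $\Lambda\ge0$, define

$$B(\Lambda)=\frac{c}{d^2tN}+\frac{2c\Lambda}{d}\,e^{-c\Lambda/(3d)}+\frac{4e}{d^2}\,e^{-c\Lambda/2}+\frac{4608}{\Delta_i^2}N^32^{-t/2},$$

and let

$$L=\ln\frac{Ntd^2e^{1/2}}{cK}=\frac12+\ln\frac t{t_0}.$$

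The bound (6) of Szörényi et al. (2013) is exactly $B(L)$. Our main result is as follows.

**Theorem 1.** *For every $c>0$ and every round $t\ge t_0$,*

$$\mathbb P[i_{j,t}=i]\le B(\Lambda),\qquad \Lambda=\min\{L,\ 2\tau/t_0\}.$$

*In particular, $\mathbb P[i_{j,t}=i]\le B(L)$ whenever $t\ge4.1\,t_0$.*

We obtain it from a simpler bound, which does not require $t\ge t_0$. Put

$$m=\frac NK\Big(1+\sum_{s=2}^{\tau}\epsilon_s\Big),\qquad \delta=\min\big\{\Delta_i,\sqrt{2/3}\big\}.$$

Up to rounding in round 1, $m$ is the expected number of initial and exploration pulls per arm that enter the estimates.

**Theorem 2.** *For every $c>0$ and every round $t\ge5$,*

$$\mathbb P[i_{j,t}=i]\le\frac{\epsilon_t}{K}+12\,e^{-\delta^2m}+2400\,N^32^{-t/2}.$$

The three terms are the costs of exploration, of sampling noise, and of incomplete mixing. We begin with mixing, which we measure by

$$D=\sum_{s=1}^{\tau}\sum_{k=1}^N|w_{k,s}-1|.$$

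**Lemma 3.** *For $t\ge5$, we have $\mathbb E D^2\le6N^32^{-t/2}$.*

*Proof.* Let $x\in\mathbb R^N$ be a fixed vector with coordinate sum zero, and let $k_1,k_2$ be the neighbors of $k$ in round $s$. Every peer is a neighbor of exactly two peers, so

$$\|W_sx\|_2^2=\tfrac12\|x\|_2^2+\tfrac12\sum_k x_{k_1}x_{k_2}.$$

The graph distribution is invariant under relabeling the peers. Hence the expectation of the last sum is a positive multiple of $\sum_{p\ne q}x_px_q=-\|x\|_2^2$. It follows that $\mathbb E\|W_sx\|_2^2\le\frac12\|x\|_2^2$.

Now let $v_s=(w_{k,s}-1)_{k\le N}$ for $s\le t$, where $v_t=Ne_j-\mathbf 1$. These vectors have coordinate sum zero and satisfy $v_{s-1}=W_sv_s$, with $v_s$ independent of $W_s$. Since $\|v_t\|_2^2\le N^2$, we get

$$\mathbb E\|v_s\|_1^2\le N\,\mathbb E\|v_s\|_2^2\le N^32^{s-t}.$$

Finally, $D=\sum_{s\le\tau}\|v_s\|_1$, so Minkowski's inequality and (1) give

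$$\mathbb ED^2\le N^32^{-t}\Big(\sum_{s=1}^\tau2^{s/2}\Big)^2\le\frac{N^32^{\tau+1-t}}{(\sqrt2-1)^2}\le6N^32^{-t/2}.\qquad\square$$

For the sampling noise we use Doob's inequalities (Durrett, 2019, Section 4.4). The running averages $\bar X_n$ of a bounded i.i.d. sequence form a reverse martingale. Thus, for any real $\lambda$, the sequence $Z_n=e^{\lambda\bar X_n}$ is a nonnegative reverse submartingale. For $r\ge1$ and $z>0$, it satisfies

$$\mathbb P\Big[\sup_{n\ge r}Z_n\ge z\Big]\le\frac{\mathbb EZ_r}{z},\qquad \mathbb E\sup_{n\ge r}Z_n\le e\,\mathbb EZ_r. \tag{3}$$

The second inequality is Doob's $L^p$ inequality applied to $e^{\lambda\bar X_n/p}$. Its constant $(p/(p-1))^p$ tends to $e$ as $p\to\infty$.

Let $(X_n)$ and $(Y_n)$ be the reward sequences of arms $i$ and $i^*$. Put

$$U_r=\sup_{n\ge r}\bar X_n,\qquad V_r=\inf_{n\ge r}\bar Y_n,\qquad \rho=\frac{1+\delta}{1-\delta}<10.$$

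The next lemma compares the two arms at all sample sizes at once.

**Lemma 4.** *For every integer $r\ge1$ and every $\eta\ge0$,*

$$\mathbb P\big[r(V_r-U_r)\le\eta\big]\le e\rho^\eta(1-\delta^2)^r.$$

*Proof.* The event is $\rho^{rU_r}\ge\rho^{rV_r-\eta}$. Apply the first inequality in (3) conditionally on $(Y_n)$, and then apply the second to $(Y_n)$. This bounds the probability by

$$\rho^\eta\;\mathbb E\rho^{r\bar X_r}\;\mathbb E\rho^{-rV_r}\le e\rho^\eta\big(\mathbb E\rho^{X_1}\,\mathbb E\rho^{-Y_1}\big)^r.$$

By convexity, $\rho^x\le1+(\rho-1)x$ on $[0,1]$. The means of $X_1$ and $1-Y_1$ add up to $1-\Delta_i\le1-\delta$. The AM–GM inequality therefore gives

$$\mathbb E\rho^{X_1}\,\mathbb E\rho^{1-Y_1}\le\Big(1+(\rho-1)\frac{1-\delta}2\Big)^2=(1+\delta)^2=\rho(1-\delta^2).$$

Dividing by $\rho$ completes the proof. $\square$

*Proof of Theorem 2.* Let $n_a$ be the number of pulls of arm $a$ in rounds $1,\dots,\tau$. Let $M_a\le n_a$ count those made in round 1 or in exploration steps, and put $M=\min\{M_i,M_{i^*}\}$.

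*Step 1: remove the weights.* Suppose that $D<1$ and $M\ge1$. Then all the weights are positive, so $\hat\mu_i$ and $\hat\mu_{i^*}$ are defined and lie in $[0,1]$. Summing over the pulls of arm $i$, equation (2) says that $\sum w_{k,s}(\xi_{k,s}-\hat\mu_i)=0$. Hence

$$n_i\,|\bar X_{n_i}-\hat\mu_i|=\Big|\sum(1-w_{k,s})(\xi_{k,s}-\hat\mu_i)\Big|\le\sum|1-w_{k,s}|.$$

Adding the same inequality for $i^*$ gives

$$n_i\,|\bar X_{n_i}-\hat\mu_i|+n_{i^*}\,|\bar Y_{n_{i^*}}-\hat\mu_{i^*}|\le D. \tag{4}$$

If peer $j$ exploits arm $i$, then $\hat\mu_i\ge\hat\mu_{i^*}$. Since $n_i,n_{i^*}\ge M$, it follows from (4) that

$$M(V_M-U_M)\le M(\bar Y_{n_{i^*}}-\bar X_{n_i})\le D.$$

*Step 2: compare the arms.* The count $M$ depends only on the exploration choices, so it is independent of the reward sequences. Condition on $M$ and apply Lemma 4 with $\eta=1/20$. We obtain

$$\mathbb P\big[j\text{ exploits }i\text{ in round }t,\ D<\tfrac1{20}\big]\le e\,10^{1/20}\;\mathbb E(1-\delta^2)^M. \tag{5}$$

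The case $M=0$ is included, because the conditional bound then exceeds one.

*Step 3: average over exploration.* Each arm receives at least $N/K-1$ pulls in round 1. In round $s\ge2$, each peer independently explores it with probability $\epsilon_s/K$. Therefore

$$\mathbb E(1-\delta^2)^{M_a}\le e^{-\delta^2(N/K-1)}\prod_{s=2}^\tau\Big(1-\frac{\delta^2\epsilon_s}K\Big)^N\le e^{2/3}e^{-\delta^2m}.$$

Also, $(1-\delta^2)^M\le(1-\delta^2)^{M_i}+(1-\delta^2)^{M_{i^*}}$. So (5) is at most $2e^{5/3}10^{1/20}e^{-\delta^2m}\le12e^{-\delta^2m}$.

Arm $i$ is explored in round $t$ with probability $\epsilon_t/K$. By Lemma 3 and Markov's inequality, $\mathbb P[D\ge1/20]\le2400N^32^{-t/2}$. Adding the three contributions proves the theorem. $\square$

It remains to put the bound into its published form.

*Proof of Theorem 1.* If $t\le32$, the last term of $B$ exceeds one and both claims are trivial. Assume $t\ge33$. Then $\tau\ge15$, and (1) gives $t\le\frac{64}{15}\tau\le e^{3/2}\tau$.

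We first show that

$$m\ge\frac{c\Lambda}{2d^2}. \tag{6}$$

We have $m=(c/d^2)\,h(t_0)$, where

$$h(x)=\frac1x+\sum_{s=2}^\tau\frac1{\max\{s,x\}}.$$

If $t_0\ge\tau$, then $h(t_0)=\tau/t_0\ge\Lambda/2$. Otherwise, note that $h$ is continuous, $h(\tau)=1$, and $-h'(x)=\max\{1,\lfloor x\rfloor\}/x^2\ge1/(2x)$ at nonintegers $x<\tau$. Hence $h(t_0)\ge1+\frac12\ln(\tau/t_0)\ge L/2$. This proves (6).

The first term in Theorem 2 equals the first term of $B(\Lambda)$, and its last term is at most the last term of $B(\Lambda)$. For the middle term there are two cases.

- If $d^2\le2/3$, then $\delta\ge d$ and $4e/d^2>12$. By (6), $12e^{-\delta^2m}$ is at most the third term of $B(\Lambda)$.
- If $d^2>2/3$, put $z=c\Lambda/(3d)$, so that the second term of $B(\Lambda)$ is $6ze^{-z}$. Here $\delta^2=2/3$ and $d\le1$, so (6) gives $\delta^2m\ge z$. For $z\ge2$, we get $12e^{-\delta^2m}\le6ze^{-z}$. For $z<2$, the claim is trivial: the second term exceeds one if $z\ge1$, and the third term exceeds one if $z<1$.

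Finally, suppose that $u=t/t_0\ge4.1$. Then $2\tau/t_0\ge15u/32\ge\frac12+\ln u=L$, so $\Lambda=L$. $\square$

## 4. The correction is necessary

The following example shows that $L$ must be capped in Theorem 1, and that the constant 2 in the cap $2\tau/t_0$ cannot be increased.

**Proposition 5.** *Fix $1<u\le4$, $0<d\le2/3$ and*

$$\Lambda>\frac u2\cdot\frac{-\ln(1-d^2)}{d^2}.$$

*Take $N=4$ peers and two Bernoulli arms with means $(1\pm d)/2$. If $t$ is a sufficiently large power of two and $c=2d^2t/u$, then $t=ut_0$ and $\mathbb P[i_{j,t}=i]>B(\Lambda)$.*

*Proof.* Here $t_0=t/u$ and $\tau=t/4-1<t_0$. Round 1 pulls each arm twice, and the other $4\tau-4$ pulls up to round $\tau$ are uniformly random.

Let $F$ be the event that, in rounds $1,\dots,\tau$, each arm is pulled $2\tau$ times, the worse arm returns $\tau+1$ ones, and the better arm returns $\tau$ ones. With $p=(1-d)/2$, Stirling's formula gives

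$$\mathbb P[F]=\binom{4\tau-4}{2\tau-2}2^{4-4\tau}\binom{2\tau}{\tau+1}\binom{2\tau}{\tau}p^{2\tau+1}(1-p)^{2\tau-1}=\Theta\big(t^{-3/2}(1-d^2)^{t/2}\big).$$

The event $F$ is independent of $D$, and $\mathbb P[D<1]\to1$ by Lemma 3. On $F\cap\{D<1\}$, inequality (4) gives $2\tau(\hat\mu_i-\hat\mu_{i^*})\ge1-D>0$, so exploitation selects the worse arm. Since $\epsilon_t=1/u$,

$$\mathbb P[i_{j,t}=i]\ge\frac1{2u}+\Omega\big(t^{-3/2}(1-d^2)^{t/2}\big).$$

On the other hand, $d\le2/3$ implies

$$B(\Lambda)=\frac1{2u}+O\big(t\,e^{-d^2\Lambda t/u}+2^{-t/2}\big).$$

By the assumption on $\Lambda$, and because $1-d^2>1/2$, this remainder is exponentially smaller than the one in the lower bound. $\square$

In this example $2\tau/t_0\to u/2$. Taking $d$ small therefore rules out every fixed $\Lambda$ above the limiting value of the cap. Moreover, $L=\frac12+\ln u$ exceeds $u/2$ for all $1<u\le3.5$, so the published bound fails at each of these ratios. A concrete instance is $u=2$ and $d=1/2$: the arm means are $1/4$ and $3/4$, and $c=t/4$.

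## 5. Conclusions and further work

The error bound for P2P-ε-greedy follows from a variance contraction, Doob's inequality and a binomial generating function. The published form is valid from round $4.1\,t_0$ onward, and with a necessary cap from round $t_0$ onward. The network enters the proof only through Lemma 3. Extending the result to another overlay that is independent of the plays, such as Newscast, would therefore require only a suitable tail bound for $D$.
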